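# The Computational Cost of Estimating a Transition Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Li estimate a zero-temperature first-order transition point of a three-dimensional lattice model to error $\varepsilon$ from fixed-temperature Gibbs states, followed by a computation of length $\exp(O(\varepsilon^{-3}))$. We ask how far this running time can be reduced. For every language in $\mathrm{NTIME}(2^n)$ and every sufficiently large constant local dimension $q$, we encode membership in the transition point of a classical, translation-invariant, nearest-neighbour interaction, at precision $\varepsilon=2^{-n/2}/\mathrm{poly}(n)$. The Gibbs states can be sampled in polynomial time at every size and field whenever $\beta\le(\log q)/(5\varepsilon)$.

Under a succinct exponential-time hypothesis, no learner at these temperatures runs in time $\exp(\varepsilon^{-2+\eta})$ for any $\eta>0$. For classical interactions and $\beta\ge1$ in this range, time $\exp(O(\varepsilon^{-2}))$ suffices, so the exponent is tight. Under a unary form of the hypothesis, the lower bound holds at fixed temperature for a single known interaction that does not depend on $\varepsilon$.

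The proof embeds a probabilistically checkable proof in a cube so that a false statement costs energy nearly proportional to the area of a face. One finite alphabet then runs these tests at all scales, on disjoint families of planes.

## 1. Introduction

Learning a phase diagram takes both observations and computation. Cai and Li [1] give two ways to locate a first-order transition from Gibbs states. At inverse temperature of order $1/\varepsilon$, large systems and local measurements yield a polynomial-time learner. At fixed temperature, systems of at most eight spins suffice, but the learner must then solve a ground-energy problem on $O(\varepsilon^{-3})$ sites. Could a better algorithm, perhaps helped by larger or moderately colder systems, avoid this computation?

### 1.1 The learning problem

A translation-invariant nearest-neighbour interaction on $\mathbb Z^3$ is coupled to a field $\phi$. Its limiting ground-state order parameter jumps at a point $\theta$. The learner requests Gibbs states of finite cubes at fields of its choice and must estimate $\theta$ to error $\varepsilon$. We measure total running time, charging one step for each spin received.

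The local dimension $q$ is constant, so only $O(\log(1/\varepsilon))$ bits of the interaction matter. A large hard instance cannot be written into the couplings. The lattice has to generate it, and must do so reliably in configurations that violate some of the local rules.

### 1.2 Results and their significance

Our main results are two unconditional reductions. Theorem 3.1 shows that a transition point known to error $\varepsilon$ can decide a nondeterministic computation of length

$$
\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon).
$$

Theorem 3.2 achieves the same rate with one interaction, whose transition point lists the answers to an infinite sequence of such computations.

For classical interactions with large constant $q$, the optimal running time is therefore as follows. The lower bound in the first row assumes hypothesis (H) of Section 2.3.

| Inverse temperature | Running time | Reference |
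|---|---|---|
| $1\le\beta\le(\log q)/(5\varepsilon)$ | $\exp(O(\varepsilon^{-2}))$, and not $\exp(\varepsilon^{-2+\eta})$ | Corollary 3.3, Proposition 7.1 |
| $\beta\ge128(\log q)/\varepsilon$ | $\mathrm{poly}(1/\varepsilon)$ | [1, Theorem 5.1] |

The cited theorem is stated for $q=3$. Its proof uses the local dimension only through the error term $(\log q)/\beta$.

Thus, conditionally, the exponent $3$ in [1, Section 8] cannot be brought below $2$ for general $q$. Larger systems do not change this, and neither does cooling, until the temperature is within a constant factor of the polynomial regime. Our constructions need large $q$ and give no lower bound for $q=3$.

### 1.3 Technical overview

**A gap of surface order.** We assign the $S^2$ tests of a short probabilistically checkable proof to the vertical columns of an $S\times S\times S$ cube. Columns compare their answers by messages sent along horizontal lines. Each broken bond intercepts only polylogarithmically many messages. A false statement therefore forces $S^2/\mathrm{polylog}\,S$ broken bonds, an energy density of nearly $1/S$ (Section 4).

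**All scales at once.** A single interaction must run infinitely many such tests. In a nested hierarchy of blocks, one fault could corrupt a block at every level and collect an unbounded reward. We instead place different levels on different planes, so a fault damages boundedly many blocks in total. To stop the most profitable level from filling space, each block must touch a marked block of the preceding level. This caps the density of every level and makes their contributions add exactly (Section 5).

**Gibbs states that are easy to simulate.** The computing phase gains only $O(\varepsilon)$ energy per site. We let it compete with many inert states, whose entropy confines it to small clusters. The learner's observations can then be simulated without knowing the answer (Section 6).

### 1.4 Related work

Gottesman and Irani [2] proved hardness of translation-invariant tiling and Hamiltonian problems on finite lattices. Watson and Cubitt [3] and Aharonov and Irani [4] proved hardness of the limiting energy density of one fixed Hamiltonian, classical in [3] and quantum in [4]. Watson and Bausch [5] treat critical parameters. Aharonov and Irani [6, Theorem 1.2] obtain a gap $\Omega(N^{1/4})$ on an $N\times N$ grid by repeating a computation independently. These works classify problems up to polynomial overhead. A $T$-step tableau that changes the energy by a constant contributes $O(1/T)$ per site, which cannot give a running-time exponent above $1$. Our encoding contributes $T^{-1/2}/\mathrm{polylog}\,T$.

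Marx [7] showed that the accuracy dependence of several planar approximation schemes is essentially optimal. Cáceres, Kisfaludi-Bak and Odak [8, Theorem 10] obtain the exponent $d-1$ for $d$-dimensional tiling constraint problems under Gap-ETH. Their constraints vary from site to site and their alphabets grow. We reach that exponent for $d=3$ with a fixed alphabet and translation invariance, under a different hypothesis.

Several ingredients are borrowed. We use the short proofs of [9, 10], a sortedness argument in the style of Ergün et al. [11], and mesh routing by edge colouring [12]. Tableaux inside tiles and dyadic arrangements of levels come from [13, 14, 15]. Representing numbers by balanced bit sequences is Kari's device [16], and Wang and Navascués [17] showed that tilings yield curved sets of marginals. Competition between energy and a large degeneracy is studied in [18]. Our sampler is the polymer dynamics of Chen et al. [19].

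## 2. The Estimation Problem

### 2.1 Classical interactions and the transition

Let $\Lambda_L=\{1,\dots,L\}^3$ and $P=\operatorname{diag}(0,1,\dots,1)$ on $\mathbb C^q$. An instance $u$ consists of a rational diagonal on-site term $h_0$ and rational diagonal edge terms $h_1,h_2,h_3$, each of norm at most one. Put

$$
H_{u,L}(\phi)=\sum_{x\in\Lambda_L}(h_0-\phi P)_x+\sum_{i=1}^3\ \sum_{x,x+e_i\in\Lambda_L}(h_i)_{x,x+e_i}.
$$

The ground energy per site $e_{u,L}(\phi)$ is within $3/L$ of its limit $e_u(\phi)$ [1, Appendix B.1]. Let $m_{u,L}(\phi)$ be the mean of $P$ per site in the normalized ground-space projector. By the variational principle, $-m_{u,L}$ is a supergradient of the concave function $e_{u,L}$.

The class $\mathcal D_q$ contains the instances for which there is $\theta_u\in[1/4,3/4]$ such that $m_{u,L}(\phi)$ tends to $0$ for $0\le\phi<\theta_u$ and to $1$ for $\theta_u<\phi\le1$. This is the diagonal part of the class $\mathcal C_{\mathrm{field}}$ of [1], with no boundary term and the largest possible jump. Lower bounds for $\mathcal D_q$ pass to every class containing it.

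### 2.2 Learners and running time

A learner is one algorithm that takes $\varepsilon$ as input and estimates $\theta_u$ to error $\varepsilon$ with probability at least $9/10$. It adaptively chooses sizes $L$ and dyadic fields $\phi\in[0,1]$, and receives independent Gibbs states of $H_{u,L}(\phi)$. The inverse temperature is a positive rational $\beta(\varepsilon)$, computable in time $\mathrm{poly}(1/\varepsilon)$.

Running time is the worst-case expected number of steps, including one per spin received. A *classical* learner measures in the standard basis and computes with random bits. A *quantum* learner may process the states on a quantum computer.

A family of diagonal Gibbs states is *samplable* if a classical algorithm, given $u,\beta,\phi,L$ and $\eta$, samples the state within total variation distance $\eta$ in time polynomial in $L$, $1/\eta$ and the input length.

### 2.3 Complexity assumptions

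Some assumption is needed. If $\mathrm P=\mathrm{NP}$, the learner of Section 7 can be made polynomial at fixed temperature. We use two succinct analogues of the exponential time hypothesis [20].

* **(H)** Some language in $\mathrm{NTIME}(2^n)$ has no bounded-error algorithm of running time $O(\exp(2^{(1-\eta)n}))$, for any $\eta>0$.
* **(H1)** Some set $T$ of positive integers has membership of $j$ decidable in nondeterministic time $O(16^j)$, but not in bounded-error time $O(\exp(16^{(1-\eta)j}))$, for any $\eta>0$.

The second is a unary form of the first and implies it. We do not know how to derive either from the usual hypothesis. Both refer to randomized algorithms when the learner is classical, and to quantum algorithms when it is quantum.

We also use the following published theorem.

**Theorem 2.1 (Short proofs [9]; see also [10, Theorem 1.1]).** *Every $\mathcal L\in\mathrm{NTIME}(2^n)$ has a verifier that runs in time $\mathrm{poly}(n)$, uses $n+O(\log n)$ random bits and queries a binary proof nonadaptively. If $y\in\mathcal L$, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.*

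## 3. Precision and Running Time

**Theorem 3.1 (Encoding a language).** *Let $\mathcal L\in\mathrm{NTIME}(2^n)$. For every sufficiently large $q$, a polynomial-time algorithm maps each $x\in\{0,1\}^n$, $n\ge1$, to an instance $u_x\in\mathcal D_q$ and a rational $\varepsilon_n$ such that*

$$
\frac{2^{-n/2}}{\mathrm{poly}(n)}\le\varepsilon_n\le\frac1{16},
\qquad
\theta_{u_x}=\begin{cases}1/2-4\varepsilon_n,&x\in\mathcal L,\\ 1/2,&x\notin\mathcal L.\end{cases}
$$

*Only the on-site term depends on $x$. The Gibbs states with $\beta\le(\log q)/(5\varepsilon_n)$ are samplable.*

**Theorem 3.2 (One interaction).** *Let membership of $j$ in $T\subseteq\{1,2,\dots\}$ be decidable in nondeterministic time $O(16^j)$. For every sufficiently large $q$ there is $u\in\mathcal D_q$ with*

$$
\theta_u=\frac12-\sum_{j\in T}\alpha_j,
\qquad
\alpha_j\ge\frac{4^{-j}}{\mathrm{poly}(j)},
\qquad
\alpha_{j+1}\le\frac{\alpha_j}4 .
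$$

*The rationals $\alpha_j$ are computable in time $\mathrm{poly}(j)$. The Gibbs states of $u$ with $\beta\le\log q$ are samplable.*

Both theorems are proved in Section 6.

**Corollary 3.3 (Running-time lower bounds).**

1. *Assume (H), let $q$ be sufficiently large, and let $\beta(\varepsilon)\le(\log q)/(5\varepsilon)$. For no $\eta>0$ does a learner on $\mathcal D_q$ run in time $O(\exp(\varepsilon^{-2+\eta}))$, even if it is given the local terms.*
2. *Assume (H1) and fix $\beta$. For sufficiently large $q$ there is one $u\in\mathcal D_q$ such that the same lower bound holds for learners required to succeed only on $u$.*

*Proof.* Suppose a learner has time bound $\tau=O(\exp(\varepsilon^{-2+\eta}))$, where we may take $\eta<1$. Run it for at most $20\tau$ steps. Answer each query with the sampler, to accuracy $1/(2000\tau)$. This simulation takes time $\mathrm{poly}(\tau)$ and succeeds with probability at least $0.9-0.05-0.01$.

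For part 1, use $u_x$ and $\varepsilon_n$. Comparing the estimate with $1/2-2\varepsilon_n$ decides $x$ in time $\exp(2^{(1-\eta/2)n}\mathrm{poly}(n))$, contrary to (H).

For part 2, use $\varepsilon=\alpha_j/4$. The tail $\sum_{i'\in T,\,i'\ge i}\alpha_{i'}$ is at least $\alpha_i$ if $i\in T$, and at most $\alpha_i/3$ otherwise. The estimate therefore reveals the membership of $1,\dots,j$ in turn. The time is $\exp(16^{(1-\eta/2)j}\mathrm{poly}(j))$, contrary to (H1). ∎

## 4. A Gap of Surface Order

We first allow large alphabets. A *system* is a finite label set with three binary relations $\to_1,\to_2,\to_3$. A *pattern* is a finite set $X\subset\mathbb Z^3$ with a label on each site. The edge $(x,x+e_i)$ is a *bond* if both ends lie in $X$ and their labels satisfy $\to_i$. A *tiling* is a labelling of all of $\mathbb Z^3$ in which every edge is a bond.

A *run* is a maximal sequence of sites joined by bonds in one direction, possibly a single site. Let $\operatorname{runs}(X)$ count the runs in all three directions. Equivalently, it counts the pairs $(x,i)$ with $x\in X$ for which $(x,x+e_i)$ is not a bond.

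**Proposition 4.1.** *Let $\mathcal L\in\mathrm{NTIME}(2^n)$. There are systems $\Sigma(y)$, $y\in\{0,1\}^n$, whose labels have $\mathrm{poly}(n)$ bits and whose labels and relations are recognizable in polynomial time given $y$. If $y\in\mathcal L$, then $\Sigma(y)$ has a tiling. If $y\notin\mathcal L$, every pattern satisfies*

$$
\operatorname{runs}(X)\ge\delta_n|X|,\qquad \delta_n=2^{-\lceil n/2\rceil}(4n)^{-c},
$$

*where the integer $c\ge4$ depends only on $\mathcal L$.*

### 4.1 Checking a proof by messages

Pad the verifier of Theorem 2.1 so that it makes exactly $t=\mathrm{poly}(n)$ queries and has $N=S^2$ random strings, where $2\le S\le2^{n/2}\mathrm{poly}(n)$. Regard each random string as a *processor* $p\in\{0,\dots,S-1\}^2$. Each processor holds $t$ consecutive positions of an array of length $Nt$. Put $\lambda=\lceil\log_2(Nt)\rceil$ and $\Delta=t(\lambda+1)$.

A *record* $(a,v,p,j)$ says that query $j$ of processor $p$ found the bit $v$ at address $a$. Write $(a,v,p,j)\preceq(a',v',p',j')$ if $a<a'$ or $(a,v)=(a',v')$. This relation is transitive.

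A *state* of $p$ consists of answers $v_1,\dots,v_t$ to its queries $a_1,\dots,a_t$, array positions $i_1,\dots,i_t$, a record $R_i$ at each position it holds, and an inbox of at most $\Delta$ messages. The state determines an outbox of at most $\Delta$ messages:

* for each $j$, a *claim* to the holder of $i_j$, asserting that $R_{i_j}=(a_j,v_j,p,j)$;
* for each held $i$ and each $0\le s<\lambda$ with $i+2^s$ in the array, a *comparison* to the holder of $i+2^s$, containing the value $R$ of $R_i$ and asserting that $R\preceq R_{i+2^s}$.

Messages carry their sender, addressee and a serial number. A state is *valid* if the verifier accepts its answers and every inbox message is a true assertion about its own records. An outgoing message is *delivered* if its addressee has a state whose inbox contains it.

**Lemma 4.2.** *If $y\in\mathcal L$, all processors can be given valid states with every message delivered. Suppose $y\notin\mathcal L$, all but $\mu$ processors are given valid states, and $\nu$ of their messages are undelivered. Then $\mu+\nu\ge N/(18\lambda\Delta)$.*

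*Proof.* For $y\in\mathcal L$, answer from a correct proof and sort the $Nt$ records by address. Each position receives one claim and at most $\lambda$ comparisons.

Now let $y\notin\mathcal L$. For $i\le i'$, write $i\rightsquigarrow i'$ if $i=i'$, or if both records exist and $R_i\preceq R_{i'}$. Otherwise say that the pair *fails*. At most $F=\Delta(\mu+\nu)$ pairs of the form $(i,i+2^s)$ fail.

For a fixed $d$, join $i$ to $i+d$ by adding the binary digits of $d$ in increasing order. A given pair $(i',i'+2^s)$ lies on at most one of these paths. By transitivity, at most $F$ pairs $(i,i+d)$ fail.

Call $i$ *bad* if, for some $1\le s\le\lambda$, at least $2^s/4$ of the pairs $(i,i+d)$ with $0\le d<2^s$ fail, or at least $2^s/4$ of the pairs $(i-d,i)$ do. Averaging over $d$ shows that at most $8\lambda F$ positions are bad.

Let $i<i'$ both be good, and choose $s$ with $2^{s-1}\le i'-i<2^s$. The interval $[i,i']$ has more than $2^{s-1}$ points, so one of them, $z$, satisfies $i\rightsquigarrow z\rightsquigarrow i'$. Hence $R_i\preceq R_{i'}$. The records at good positions therefore assign at most one bit to each address. Extend these bits to a proof.

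A processor accepts this proof if it has a state and all its claims are delivered to good positions. Since a record names its processor, each bad position accounts for at most one delivered claim. Soundness gives

$$
N/2\le\mu+\nu+8\lambda F\le9\lambda\Delta(\mu+\nu).\qquad∎
$$

### 4.2 Routing through a cube

*Proof of Proposition 4.1.* A label is a tuple $(z,U_1,U_2,U_3)$ with $z\in Q=\{0,\dots,S-1\}^3$. The fields $U_1,U_2$ are lists of at most $\Delta$ messages. The field $U_3$ is a valid state of processor $(z_1,z_2)$, together with a height in $\{0,\dots,S-1\}$ for each outgoing message. We require that:

1. each outgoing message of height $z_3$ lies in $U_1$;
2. each message in $U_1$ whose addressee has first coordinate $z_1$ lies in $U_2$;
3. each message in $U_2$ addressed to $(z_1,z_2)$ lies in the inbox.

Two labels satisfy $\to_i$ if $z'\equiv z+e_i\pmod S$ and $U_i'=U_i$.

Suppose $y\in\mathcal L$, and take the states of Lemma 4.2. View a message from $p$ to $p'$ as an edge from $p_2$ to $p_1'$ in a bipartite multigraph. Degrees are at most $\Delta S$, so König's edge-colouring theorem splits the edges into $\Delta S$ matchings. Assign $\Delta$ matchings to each height. At $z$, let $U_1$ list the messages of height $z_3$ with $p_2=z_2$, and let $U_2$ list those with $p_1'=z_1$. Periodic extension gives a tiling.

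Suppose $y\notin\mathcal L$. In a pattern $X$, discard the bonds along which a coordinate of $z$ returns to zero. The map $x\mapsto z$ translates each remaining component onto a set $Y\subseteq Q$. Let $B$ count the pairs consisting of a site of $Y$ and an incident edge of $Q$ that is not a bond. Call these sites *exposed*. Each pair is an end of a run, so the values of $B$ sum to at most $2\operatorname{runs}(X)$. It suffices to prove

$$
B\ge\gamma|Y|/S,\qquad \gamma=1/(108\lambda\Delta^2).
$$

Assume otherwise. Then $B<\gamma N$. Join each point of $Y$ to each point of $Q\setminus Y$ by changing the three coordinates in order. Each edge lies on at most $S^4$ paths, so $|Y|(S^3-|Y|)\le S^4B$. It follows that $S^3-|Y|<\gamma S^3$.

Call a vertical column of $Q$ *whole* if it lies in $Y$ and all its edges are bonds. Fewer than $\gamma N$ columns miss $Y$, and at most $B$ others are not whole. The whole columns therefore give valid states to all but $\mu<2\gamma N$ processors.

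Consider an outgoing message of a whole column that occurs in no exposed label. Every site containing it has all its bonds in $Q$. By conditions 1–3, it spreads along its line in direction 1, then along its line in direction 2, and then through the inboxes of the addressee's column. That column is whole, so the message is delivered.

A label contains at most $4\Delta$ messages, giving $\nu\le4\Delta B$. Thus $\mu+\nu<6\Delta\gamma N=N/(18\lambda\Delta)$, contrary to Lemma 4.2. ∎

## 5. All Scales in One Alphabet

A *uniform sequence* consists of systems $\Sigma_k$, $k\ge1$, and functions $f:\Sigma_k\to[0,1]^s$, with $s$ fixed. Labels and values of $f$ have binary expansions of length $2^{O(k)}$. Membership, the relations and $f$ are computable in time $2^{O(k)}$.

A *configuration* $\omega$ over a finite alphabet $\Gamma$ assigns letters to a finite set of $|\omega|$ sites. A *rule* requires each site bearing certain letters to have an occupied neighbour in a given direction, with the two letters forming an allowed pair. Let $D(\omega)$ count the violations of a fixed list of rules.

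The count $D$ is a nearest-neighbour energy: charge each requirement on its site, and refund it on the edge when it is met.

**Theorem 5.1 (Simultaneous simulation).** *For every uniform sequence there are a finite alphabet, finitely many rules, integers $b,C$, and counts $G_1,\dots,G_s$ of sites bearing designated letters, with the following properties.*

*(a) Every configuration $\omega$ determines patterns $X_k$ over $\Sigma_k$ such that*

$$
\sum_k\operatorname{runs}(X_k)\le CD,\qquad
|X_k|\le b^{-3k}|\omega|+CD,\qquad
\Bigl|G_a-\sum_k\sum_{x\in X_k}f_a(x)\Bigr|\le CD .
$$

*(b) Suppose each $\Sigma_k$ has a tiling on which $f$ takes a constant value $f^{(k)}$. Then there are configurations occupying $\Lambda_L$ with*

$$
D=O(L^2),\qquad G_a=L^3\sum_kb^{-3k}f_a^{(k)}+O(L^2).
$$

The rest of this section proves the theorem. We take $b=2^g$ for a large constant $g\ge2$. Positions in words and squares are numbered from zero.

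### 5.1 Words and plates

Extend a label $\sigma\in\Sigma_k$ by a *residue* $r\in\mathbb Z_b^3$ and an *accumulator* $\tau\in[0,1)^s$ of the same precision as $f$. The extended relation $\to_i$ also demands $r'=r+e_i$. For $i=1$ it further demands $\tau'=\tau+f(\sigma)\bmod1$. The *carry bits* are $\lfloor\tau_a+f_a(\sigma)\rfloor$. Along a run in direction 1, the sums of the $a$th carry bit and of $f_a$ differ by less than one, by telescoping.

A *valid word of level $k$* has the following tracks, over an alphabet independent of $k$.

* Track 0 holds an extended label. For $i=1,2,3$, track $i$ holds an extended label that may follow it in direction $i$.
* The *request* track has one mark, at position $2^{k-1}$, if $k\ge2$. It has none if $k=1$.
* The *offer* track has one mark, at position $2^k$, if the residue on track 0 is zero. It has none otherwise. Its other symbols read "early" before the mark and "late" after it, and all read "late" if there is no mark.
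* The *clock* track marks the first $gk$ positions.
* The first symbol displays the carry bits of track 0 and says whether $k=1$.

A one-tape machine recognizes these words and accepts those of level $k$ in time $(2^k+g)^{O(1)}$, with constants independent of $g$. Choose $g$ so that this time and the word length are below $b^k-1$ for all $k\ge1$.

We now define planar tiles. Each tile has flags saying which of its sides, among south, north, west and east, are outer sides. Two adjacent tiles can be *compatible* only if their facing sides are unflagged and their flags in the perpendicular direction agree. A *plate* is a rectangle of compatible tiles whose flags mark exactly its boundary. Finitely many further fields and compatibility conditions enforce the following in every plate.

1. A diagonal signal can start only at the south-west corner, must start there, and can end only at the north-east corner. The plate is therefore a square. Each tile records whether it lies west of, on, or east of the diagonal.
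2. The bottom row holds a word $w$ followed by padding, which reads "late" on the offer track. Symbols are copied along columns, handed over on the diagonal, and copied along rows. Thus tile $(i,j)$ stores the *column symbol* $w_i$ and the *row symbol* $w_j$.
3. The rows form the usual tableau of the machine on $w$ [13, 14]. The head cannot cross an outer side, idles after accepting, and must be accepting in the top row.
4. The clock columns hold a binary counter. It is zero in the bottom row, increases by one per row without overflow, and is all ones in the top row.

We also require of every vertically compatible pair that the offer tracks of its row symbols, read upwards, be early–early, early–mark, mark–late or late–late.

Every plate now carries a valid word of some level $k$ and has side $b^k$. Conversely, every valid word has a plate.

### 5.2 The three-dimensional alphabet

A letter has a *background residue* in $\mathbb Z_b^3$ and two layers, each blank or holding a tile. In the *horizontal* layer, east is $e_1$ and north is $e_2$. In the *vertical* layer, east is $e_1$ and north is $e_3$. The alphabet $\Gamma$ contains exactly the letters satisfying three conditions.

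* **(A1)** If either layer holds a south-flagged tile, both hold the same tile.
* **(A2)** Suppose the horizontal tile is on or west of the diagonal and its row symbol has the request mark. Then the vertical layer holds a tile whose row symbol has the offer mark. The two tiles have the same west flag and the same position relative to the diagonal.
* **(A3)** A south-west corner tile that declares $k=1$ has background residue zero.

The rules are as follows.

* **(R1)** Across each unflagged side, a tile has a compatible neighbour in its layer.
* **(R2)** An east-flagged horizontal tile has a west-flagged horizontal neighbour at $+e_1$, with the same south and north flags. Track 0 of that neighbour's row symbol equals track 1 of its own.
* **(R3)** A north-flagged tile has a south-flagged neighbour to the north in its layer, with the same west and east flags. Track 0 of that neighbour's column symbol equals track 2 of its own in the horizontal layer, and track 3 in the vertical layer.
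* **(R4)** A site with background residue $r$ has a neighbour at $+e_i$ with residue $r+e_i$, for each $i$.

A *corner site* holds a south-west corner tile, necessarily in both layers. Let $G_a$ count the corner sites displaying carry bit $a$ equal to one.

If both tiles at a corner site belong to plates, (A1) gives the two plates the same word. We call this pair of plates a *cell*. Other corner sites are *stray*.

### 5.3 Decoding a faulty configuration

*Proof of Theorem 5.1(a).*

**Stray corners.** From a south-west corner tile, move east through compatible pairs as far as possible. From each tile reached, move north in the same way. The sets explored from different corners of one layer are disjoint, because moving south to the first south flag and then west to the first west flag recovers the corner.

If no explored tile violates (R1), adjacent columns have matching north flags and hence equal heights. The explored set is then a plate. So at most $D$ corner sites are stray.

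**Runs.** Group the level-$k$ cells by their corner position modulo $b^k$. Rescale each group by $b^{-k}$ and label it by track 0. Translate the groups far apart in $\mathbb Z^3$ to form $X_k$. We count runs using the extended labels, since forgetting the extension can only lower the count.

Consider a cell with corner $o$ whose interface in direction $i$ obeys (R2) or (R3). Then $o+b^ke_i$ is a corner site. If it is not stray, the flags force its cell to have the same side, and the tracks give a bond. Each stray corner accounts for at most three interfaces. Hence

$$
\sum_k\operatorname{runs}(X_k)\le D+3D=4D .
$$

Each stray corner and each run in direction 1 contributes at most one to the error in $G_a$. That error is therefore at most $5D$.

**Capacity.** Let $N_k=|X_k|$, and let $N_k^r$ count the cells of residue $r$. Bonds give $N_k^r\le N_k^{r+e_i}+\operatorname{runs}(X_k)$. Every residue is fewer than $3b$ steps from zero, so averaging over $r$ gives

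$$
N_k^0\le b^{-3}N_k+12bD .
$$

The same argument for background residues, with (A3) and (R4), gives $N_1\le b^{-3}|\omega|+3bD$.

An *anchor* is a west-flagged vertical tile whose row symbol has the offer mark. A cell has one anchor if its residue is zero, and none otherwise. From an anchor, move south through compatible pairs as far as possible. The condition on offer tracks prevents this walk from reaching another anchor, so distinct anchors have distinct endpoints. Each endpoint violates (R1) or lies at a corner site. If that corner is not stray, the anchor belongs to its cell. Thus at most $2D$ anchors lie outside cells.

By (A2), the request row of each level-$(k+1)$ cell begins at an anchor, and different cells use different anchors. The row meets the horizontal diagonal after $2^k$ steps. If the anchor belongs to a cell of level $k'$, the same line meets the vertical diagonal after $2^{k'}$ steps. Condition (A2) forces $k'=k$. Therefore

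$$
N_{k+1}\le N_k^0+2D\le b^{-3}N_k+(12b+2)D .
$$

Iteration gives $N_k\le b^{-3k}|\omega|+26bD$. Take $C=26b$. ∎

### 5.4 Realizing every level

*Proof of Theorem 5.1(b).* Extend the given tiling of $\Sigma_k$ at $v\in\mathbb Z^3$ by $r=v\bmod b$ and $\tau=v_1f^{(k)}\bmod1$. Place the corresponding cell with its corner at

$$
o_k+b^kv,\qquad o_k=(0,-2^k,2^k).
$$

The horizontal plates of level $k$ fill the planes $x_3\equiv2^k\pmod{b^k}$. The vertical plates fill the planes $x_2\equiv-2^k\pmod{b^k}$. These coordinates have 2-adic valuation exactly $k$, so different levels never overlap within a layer.

The request row of the level-$(k+1)$ cell with index $v$ begins at

$$
o_{k+1}+2^ke_2+b^{k+1}v=o_k+2^ke_3+b^k(bv).
$$

This is the anchor of the level-$k$ cell with index $bv$, so (A2) holds. Leave unused layers blank, and give site $x$ the background residue $x-o_1$. All conditions and rules now hold on $\mathbb Z^3$, and restriction to $\Lambda_L$ creates $O(L^2)$ violations.

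Only levels with $2^k\le L$ have corners in $\Lambda_L$. Each contributes $L^3b^{-3k}f_a^{(k)}+O((L/b^k+1)^2)$ to $G_a$. Summing over $k$ proves the claim. ∎

## 6. Transition Points and Gibbs States

### 6.1 From an energy to a transition

Let $W$ be a rational nearest-neighbour energy on configurations over $\Gamma$, to which only occupied sites and edges between them contribute. Say that $W$ has *gain* $w\ge0$ if two conditions hold:

* $W(\omega)\ge-w|\omega|$ for every configuration;
* there are configurations occupying $\Lambda_L$ with $W=-wL^3+o(L^3)$.

**Lemma 6.1.** *Suppose $W$ has gain $w\le1/4$ and its local terms have norm at most $1/2$. For $q\ge q_0(|\Gamma|)$, one can write down from $W$ an instance in $\mathcal D_q$ with $\theta=1/2-w$. Its Gibbs states with $\beta w\le\frac45\log q$ are samplable, by an algorithm that need not know $w$.*

*Proof.* The local states are one state with $P=0$, the letters of $\Gamma$, and $\kappa=q-1-|\Gamma|$ further inert states. Treat sites without a letter of $\Gamma$ as unoccupied, and set

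$$
H_L(\phi)=W+(1/2-\phi)\sum_xP_x .
$$

Then $H_L(\phi)\ge(1/2-w-\phi)\sum_xP_x$. The configuration with $P=0$ everywhere and the configurations realizing the gain show that

$$
e(\phi)=\min\{0,\,1/2-w-\phi\}
$$

for all real $\phi$. Supergradients of convergent concave functions converge wherever the limit is differentiable. The order parameter therefore jumps from $0$ to $1$ at $1/2-w$.

For sampling, call a connected configuration $Y$ in $\Lambda_L$ a *polymer*. Two polymers are compatible if they neither overlap nor touch. Summing over the unoccupied sites shows that the components of the occupied set form a compatible family, with probability proportional to the product of the weights

$$
\psi(Y)=\frac{e^{-\beta W(Y)}}{(\kappa+e^{\beta(1/2-\phi)})^{|Y|}}\le\Bigl(\frac{q^{4/5}}{\kappa}\Bigr)^{|Y|}.
$$

Given this family, the remaining sites are independent and easy to sample.

At most $(36|\Gamma|)^j$ polymers of size $j$ contain a given site. For large $q$, their total weight is at most $20^{-j}$. A polymer is present with probability at most its weight. Hence discarding those larger than $O(\log(L/\eta))$ changes the law by at most $\eta/3$. The rest can be listed, and their weights approximated, in polynomial time.

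Following [19], choose a uniform site. With probability $1/2$, delete the polymer covering it, if any. Otherwise propose each polymer $Y$ through that site with probability $\psi(Y)$, and insert it if compatible. This chain is reversible for the polymer law.

Couple two families differing by one polymer $Y$ using the same choices. They merge with probability at least $|Y|/(2L^3)$. Their difference grows by one with probability at most

$$
\frac1{2L^3}\sum_{Y'\text{ incompatible with }Y}|Y'|\psi(Y')
\le\frac{7|Y|}{2L^3}\sum_{j\ge1}j\,20^{-j}\le\frac{|Y|}{4L^3}.
$$

Path coupling [21] gives mixing in $O(L^3\log(L/\eta))$ steps. ∎

### 6.2 Encoding a language

For a positive integer $n$, let $k(n)$ be the integer $k$ with $2^{k-1}\le n<2^k$.

*Proof of Theorem 3.1.* Map each nonempty string $y$ of length $n$ to $\xi(y)\in[0,1]^5$. Cut $y$ into four blocks of length at most $\lceil n/4\rceil$, at places depending only on $n$. The first four coordinates are these blocks read as binary fractions, and the fifth is $n4^{-k(n)}$.

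Another string of length $n$ differs by at least $2^{-\lceil n/4\rceil}$ in some coordinate. A string of any other length differs by at least $4^{-k(n)-1}\ge(4n)^{-2}$ in the fifth. Thus

$$
|\xi(y)-\xi(x)|^2\ge\delta_{|x|}\qquad(y\ne x).\tag{1}
$$

Let $\Sigma_k$ be the disjoint union of the systems $\Sigma(y)$ with $k(|y|)=k$ and one *idle* label related only to itself. Put $f=(\xi(y),|\xi(y)|^2/8,1)$ on $\Sigma(y)$, and $f=0$ on the idle label. This is a uniform sequence, so Theorem 5.1 applies. For $x$ of length $n$, define

$$
W_x=24CD-2\sum_{a=1}^5\xi_a(x)G_a+8G_6+\bigl(|\xi(x)|^2-\delta_n\bigr)G_7 .
$$

The coefficients of the $G_a$ have absolute sum at most $23$. A decoded site labelled in $\Sigma(y)$ contributes $|\xi(y)-\xi(x)|^2-\delta_n$ through $f$.

Put $k=k(n)$, and let $X^x$ be the part of $X_k$ labelled in $\Sigma(x)$. Theorem 5.1(a) and (1) give

$$
W_x\ge CD-\delta_n|X^x|.
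$$

If $x\notin\mathcal L$, Proposition 4.1 gives $\delta_n|X^x|\le\operatorname{runs}(X_k)\le CD$, so $W_x\ge0$. Idle tilings at every level show that the gain is zero.

If $x\in\mathcal L$, the bound on $|X_k|$ gives $W_x\ge-\delta_nb^{-3k}|\omega|$. Use a tiling of $\Sigma(x)$ at level $k$ and idle tilings elsewhere. By Theorem 5.1(b), the gain is exactly $\delta_nb^{-3k}$.

Multiply $W_x$ by a small positive rational $\zeta$, independent of $x$, and apply Lemma 6.1. Set $\varepsilon_n=\zeta\delta_nb^{-3k}/4$. Since $b^{3k}\le(2n)^{3g}$, this has the stated size. In both cases the gain is at most $4\varepsilon_n$, which gives the sampling range. ∎

### 6.3 One interaction

*Proof of Theorem 3.2.* Apply Proposition 4.1 to $\mathcal L=\{1^{4j}:j\in T\}$. For $k=k(j)$, put

$$
\pi_j=4^{-j}\,2^{-c(k+4)-k}.
$$

Then $\pi_j\le2^{-k}\delta_{4j}$ and $\sum_j\pi_j\le1$.

A label of $\Sigma_k$ has one component for each $j$ with $k(j)=k$. That component is either idle or a label of $\Sigma(1^{4j})$. Relations are imposed componentwise, with idle related only to idle. Let $f$ be the sum of $\pi_j$ over the components that are not idle. Apply Theorem 5.1 with $s=1$, and set

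$$
W=3CD-G_1 .
$$

Let $n_j$ count the sites of $X_k$ whose $j$th component is not idle. They form a pattern over $\Sigma(1^{4j})$ with at most $\operatorname{runs}(X_k)$ runs.

If $j\notin T$, Proposition 4.1 gives $\pi_jn_j\le2^{-k}\operatorname{runs}(X_k)$. Level $k$ has fewer than $2^k$ components, so these terms total at most $CD$ over all levels. If $j\in T$, use $n_j\le b^{-3k}|\omega|+CD$. Altogether,

$$
G_1\le\sum_j\pi_jn_j+CD\le w|\omega|+3CD,
\qquad w=\sum_{j\in T}\pi_jb^{-3k(j)} .
$$

Thus $W\ge-w|\omega|$. Take tilings in the components $j\in T$ and idle labels in the others. Theorem 5.1(b) shows that the gain is exactly $w$.

Scale by a small rational $\zeta>0$ and apply Lemma 6.1. The numbers $\alpha_j=\zeta\pi_jb^{-3k(j)}$ have the required properties, because $k(j)$ is nondecreasing and $2^{k(j)}\le2j$. The scaled gain is at most $1/4$, so sampling works for $\beta\le\log q$. ∎

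## 7. A Matching Algorithm

The upper bound combines the small-system reconstruction of [1, Section 6] with standard dynamic programming. We include it to show that the exponent in Corollary 3.3 cannot be raised.

**Proposition 7.1.** *Fix $q$ and let $\beta\ge1$. A classical learner on $\mathcal D_q$ uses $e^{O(\beta)}\varepsilon^{-2}$ copies with $L\le2$ and time $\exp(O(\beta+\varepsilon^{-2}))$, apart from reading its input.*

*Proof.* Write $K_L=H_{u,L}(0)$. For $L\le2$, each basis configuration has Gibbs probability at least $q^{-8}e^{-40\beta}$. With probability $9/10$, empirical log-probabilities from $e^{O(\beta)}\nu^{-2}$ copies determine $K_1$ and $K_2$ to error $\nu$, up to additive constants. Call the estimates $\widehat K_1$ and $\widehat K_2$.

An interior site lies in eight cubes of side two, and an interior edge lies in four. Summing over these cubes $Q$ in $\Lambda_L$ gives

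$$
\widehat K=\frac14\sum_Q(\widehat K_2)_Q-\sum_x(\widehat K_1)_x=K_L+\text{constant}+O(L^2+\nu L^3).
$$

Dynamic programming over successive planes minimizes $\widehat K-\phi\sum_xP_x$ in time $q^{O(L^2)}$. On $\mathcal D_q$, integrating the order parameter gives $\theta_u=1+e_u(1)-e_u(0)$. The unknown constant cancels in this difference. Take $\nu$ to be a small multiple of $\varepsilon$ and $L$ a large multiple of $1/\varepsilon$. ∎

## 8. Discussion

Approximating an energy density to error $\varepsilon$ involves a cube of side about $1/\varepsilon$. For classical interactions, and under our hypotheses, the logarithm of the cost is essentially the area of its cross-section. Translation invariance, a fixed alphabet and a full jump of the order parameter do not lower this exponent. Fixing the interaction once and for all does not lower it either.

The efficient learner of [1] escapes the bound because its cold Gibbs states are supplied for free. Under (H), for large $q$, the time needed to prepare its inputs must obey the same lower bound, since Corollary 3.3 also covers algorithms that work from the local terms alone.

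We have not optimized $q$. It would be interesting to find the least local dimension for which a superpolynomial lower bound holds, and in particular to settle $q=3$. A second question is whether one planar interaction can require time $\exp(\varepsilon^{-1+o(1)})$. Section 5 uses the third dimension to keep faults at different levels apart, so that case needs another construction.
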